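# The Stochastic Polyak Step-size on Nonlinear Least Squares: Conditioning, Minibatching and Divergence under Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a smooth nonlinear least squares problem whose Jacobian has uniformly full row rank, SGD with a small constant step-size converges linearly. We determine when the uncapped stochastic Polyak step-size (SPS), with uniformly sampled minibatches, can be tuned to do the same. If the singular values of the Jacobian stay in a fixed interval with ratio at most $1+\sqrt2$, then sufficiently damped SPS converges linearly for every minibatch size. This constant is sharp. For any larger ratio there are one problem and one starting point from which single-sample SPS diverges with probability at least $0.99$, whatever the damping. Minibatching helps very little. Suppose only that the Jacobian has row norms at most $\sqrt\kappa$ and singular values at least $1$. Then SPS can be tuned if each minibatch omits fewer than $(n-1)/\kappa$ of the $n$ samples, and in the worst case it cannot if each omits $Cn/\kappa$ or more, for an absolute constant $C$. In all our counterexamples the model interpolates the data, and every loss, as well as the average, is smooth and satisfies the Polyak–Łojasiewicz condition. The main construction uses the Nash embedding theorem, so its smoothness constant is not explicit.

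## 1 INTRODUCTION

Given a map $F:\mathbb R^d\to\mathbb R^n$ that has a zero, we study the problem

$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big],\qquad f_i(x)=\tfrac12F_i(x)^2. \tag{1}$$

Here $F_i(x)$ is the residual of a model on sample $i$. We call $K(x)=DF(x)DF(x)^\top$ the *kernel*. A uniform lower bound on the kernel is a standard description of over-parameterization (Liu et al., 2022), and it implies the Polyak–Łojasiewicz (PL) condition.

Gower, Sebbouh and Loizou (2021), henceforth GSL, analyze SGD on PL and quasar-convex objectives, with (1) as one of their examples. Their theorems for prescribed step-sizes need this structure only in the average $f$. Their theorem for SPS needs every $f_i$ to be quasar-convex. We ask how much of the theory for prescribed step-sizes can be carried over to SPS, and answer the question on their least squares example.

### 1.1 Background and Main Contributions

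**Polyak step-sizes without convexity.** Stochastic Polyak rules were developed for interpolating models by Berrada et al. (2020) and Loizou et al. (2021). For PL objectives, GSL refer to a theorem in the latter paper. That theorem concerns a capped step-size, and its contraction factor depends on the cap. Zhang et al. (2026) give nonconvex stationarity guarantees for heavy ball variants. Among negative results, Orvieto et al. (2022) show that SPS is biased when interpolation fails. Orabona and D'Orazio (2025) prove non-convergence when interpolation fails or the optimal value is misjudged.

*Contributions.* We show that uncapped SPS can diverge under exact interpolation, with known optimal values, when $f$ and all $f_i$ are smooth and PL. For strong damping the objective can also be quasar-convex. Hence the assumption on each $f_i$ in Theorem 4.4 of GSL cannot be replaced by the assumption on $f$ in their Theorem 4.1.

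**Nonlinear Kaczmarz methods.** With one sample per step, SPS on (1) is the relaxed randomized Kaczmarz method for $F(x)=0$. The analyses we know assume a tangential cone condition (Haltmeier et al., 2007; Wang et al., 2022) or a form of star-convexity (Yuan et al., 2022).

*Contributions.* Assuming only smooth losses and $I\preceq K(x)\preceq\kappa I$, we prove global linear convergence of sufficiently damped SPS for $\kappa\le3+2\sqrt2=(1+\sqrt2)^2$. No larger constant works for all $n$.

**Minibatching.** GSL obtain linear rates for constant step-sizes at every minibatch size $b$.

*Contributions.* On their least squares class, with condition number $\kappa$, SPS can be tuned if $n-b<(n-1)/\kappa$. It cannot be tuned if $n-b\ge Cn/\kappa$. For large $\kappa$, a worst-case guarantee therefore needs almost the full batch.

**Tools.** The matrix inequality behind $1+\sqrt2$ is classical (Strang, 1962). So are destabilization by switching (Liberzon, 2003), the loops of convex integration (Gromov, 1986), and nearly isometric twists (John, 1961). Tao (2017) used Nash's theorem to realize prescribed dynamics in a potential well.

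*Contributions.* Theorem 4.2 turns a finite set of kernels with an expanding average into one globally well-conditioned problem on which the random, discrete iteration diverges.

### 1.2 SGD with the Stochastic Polyak Step-size

Each iteration draws an independent uniform subset $B\subset[n]$ of size $b$. With $f_B=\frac1b\sum_{i\in B}f_i$, whose minimum is $0$, and a damping parameter $c>0$, the update is

$$x^{k+1}=x^k-\gamma_k\nabla f_B(x^k),\qquad \gamma_k=\frac{f_B(x^k)}{c\,\|\nabla f_B(x^k)\|^2}. \tag{SPS}$$

No step is taken if $f_B(x^k)=0$. Throughout, $p=b/n$ and $\omega=1/(2c)$.

## 2 CLASSES OF LEAST SQUARES PROBLEMS

SPS is unchanged when $F$ is multiplied by a constant, so we normalize the lower bound on the kernel to $1$.

**Definition 2.1.** Let $F$ be $C^1$ and have a zero, and let every $\nabla f_i$ be Lipschitz. We write

- $F\in\mathcal S(n,\kappa)$ if $I\preceq K(x)\preceq\kappa I$ for all $x$;
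- $F\in\mathcal R(n,\kappa)$ if $K(x)\succeq I$ and $K_{ii}(x)\le\kappa$ for all $x$ and $i$.

The problem is *$L$-smooth* if every $\nabla f_i$ is $L$-Lipschitz.

We have $\mathcal S\subset\mathcal R$, and the bounds defining $\mathcal R$ are those used for Lemma 5.2 of GSL. On $\mathcal R$ the PL inequalities $\|\nabla f_i\|^2\ge2f_i$ and $\|\nabla f\|^2\ge2f/n$ hold. Also $\mathbb E\|\nabla f_B\|^2\le2Lf$. So any step-size $0<\gamma\le1/(nL^2)$ that is chosen before $B$ is drawn gives

$$\mathbb E f(x-\gamma\nabla f_B(x))\le(1-2\gamma/n+L^2\gamma^2)f(x)\le(1-\gamma/n)f(x). \tag{2}$$

When $F(0)=0$, we call $f$ *$\zeta$-quasar-convex* if $\langle\nabla f(x),x\rangle\ge\zeta f(x)$ for all $x$.

**Definition 2.2.** Fix a class and a minibatch size.

- SPS *can be tuned* if for every $L$ there is a $c$ such that $f(x^k)\to0$ almost surely, on every $L$-smooth problem in the class and from every starting point.
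- SPS *fails* if there is an $L$ such that, for every $c>0$ and $\delta\in(0,1)$, some $L$-smooth problem in the class and some starting point give $\mathbb P[f(x^k)\to\infty]\ge1-\delta$.

## 3 THE EXPECTED POLYAK DIRECTION

For $r\in\mathbb R^n$, let $r_B$ be $r$ with the entries outside $B$ set to zero. For $K\succ0$ define

$$s_B(K,r)=\frac{\|r_B\|^2}{\langle r_B,Kr_B\rangle}\,r_B,$$

with $s_B=0$ if $r_B=0$. Then (SPS) reads

$$x^{k+1}=x^k-\omega\,DF(x^k)^\top s_B\big(K(x^k),F(x^k)\big). \tag{3}$$

Set

$$s(K,r)=\mathbb E\,s_B(K,r),\qquad v(K,r)=-Ks(K,r),\qquad\Delta(K,r)=\langle Kr,s(K,r)\rangle .$$

These functions are continuous, and $s$ and $v$ are odd and 1-homogeneous in $r$. To first order in $\omega$, the vector $v$ is the mean velocity of the residual, and $\Delta>0$ means that the loss decreases on average.

**Lemma 3.1.** We have $\Delta(K,r)\ge\theta p\|r\|^2$ with $\theta>0$ in each of the following cases.

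1. $I\preceq K\preceq\kappa I$ and $\kappa<3+2\sqrt2$, with $\theta=(6\kappa-\kappa^2-1)/(8\kappa)$.
2. $I\preceq K\preceq(3+2\sqrt2)I$, with $\theta$ depending only on $n$ and $b$.
3. $K\succeq I$, all $K_{ii}\le\kappa$, and $n-b<(n-1)/\kappa$, with $\theta=1-\sqrt{\kappa(n-b)/(n-1)}$.

A negative value of $\Delta$ does not by itself cause divergence. If $F$ is affine, SPS converges for every $c>1/4$ and every positive definite kernel. There are also no spurious equilibria, because the mean step $-\omega DF^\top s$ vanishes only at zeros of $F$. The kernel has to keep changing along the trajectory, which motivates the next condition.

For $m\le n$, identify $\mathbb R^m$ with the first $m$ coordinates of $\mathbb R^n$. The formulas above then define $s,v\in\mathbb R^m$ and $\Delta$ for $r\in\mathbb R^m$ and $m\times m$ matrices $K$. The minibatch is still drawn from $[n]$.

**Definition 3.2 (Expanding matrix).** Let $2\le m\le n$ and $u=\mathbf 1/\sqrt m\in\mathbb R^m$. An $m\times m$ matrix $Q\succ I$ is *expanding for $(n,b)$* if the convex hull of $\{v(K,u):I\preceq K\preceq Q\}$ contains a positive multiple of $u$.

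## 4 CONVERGENCE AND DIVERGENCE ANALYSIS

All proofs are in the Supplementary Material.

### 4.1 Two General Results

**Theorem 4.1.** Let $F$ be an $L$-smooth problem in $\mathcal S(n,\kappa)$ with $\kappa\le3+2\sqrt2$, or in $\mathcal R(n,\kappa)$ with $n-b<(n-1)/\kappa$. Let $\theta$ be given by Lemma 3.1. If $c\ge nL/(2\theta)$, then

$$\mathbb E f(x^k)\le\Big(1-\frac{\theta b}{2cn}\Big)^kf(x^0).$$

**Theorem 4.2 (Realization).** Let $Q$ be expanding for $(n,b)$, and let $\varepsilon>0$. There are constants $a,c_0>0$, a dimension $d$ and a $C^\infty$ map $F:\mathbb R^d\to\mathbb R^n$ with the following properties.

1. $F(0)=0$, every $\nabla f_i$ is Lipschitz, and $I\preceq K(x)\preceq(Q+\varepsilon I)\oplus I_{n-m}$ for all $x$.
2. For every $\delta\in(0,1)$ there is a nonempty open set of starting points from which, for every $c\ge c_0$,
$$\mathbb P\big[f(x^k)\ge e^{ak/c}\text{ for all }k\big]\ge1-\delta .$$
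3. If $Q=\kappa'I$, then $\langle\nabla f(x),x\rangle\ge\frac2{\kappa'+\varepsilon}f(x)$ for all $x$.

Since $\gamma_k\le b/(2c)$, the Polyak step-sizes lie in the range covered by (2) once $c$ is large. The divergence is thus caused by their dependence on the current minibatch. It persists under any cap of at least $b/(2c)$.

### 4.2 The Conditioning Threshold

**Theorem 4.3.**

1. If $\kappa\le3+2\sqrt2$, SPS can be tuned on $\mathcal S(n,\kappa)$ for all $n$ and $b$.
2. If $\kappa>3+2\sqrt2$, there is $p_0(\kappa)>0$ such that SPS fails on $\mathcal S(n,\kappa)$ whenever $b/n\le p_0(\kappa)$. One problem, with a $(2/\kappa)$-quasar-convex objective, serves for all sufficiently large $c$.

The remaining values of $c$ are handled by an elementary example that exploits curvature (Lemma C.1). For $b=1$ the two constructions can be merged.

**Corollary 4.4.** Let $\kappa>3+2\sqrt2$ and $\delta\in(0,1)$. There are $n$, a problem in $\mathcal S(n,\kappa)$ and a starting point such that, for every $c>0$, SPS with $b=1$ satisfies $\mathbb P[f(x^k)\to\infty]\ge1-\delta$.

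By (2), SGD with a small constant step-size solves this same problem at a linear rate from every starting point.

### 4.3 The Critical Minibatch Size

**Theorem 4.5.** On the class $\mathcal R(n,\kappa)$:

1. SPS can be tuned if $n-b<(n-1)/\kappa$.
2. SPS fails if $n-b\ge15000\,n/\kappa$.
3. For every $\kappa>1$ there is $p_1(\kappa)>0$ such that SPS fails if $b/n\le p_1(\kappa)$.

Parts 1 and 2 match up to the absolute constant, which we have not optimized. In part 3 with $b=1$, all step-sizes lie in $[\frac1{2c\kappa},\frac1{2c}]$. So SPS can diverge even when its step-sizes are arbitrarily small and differ from each other by at most one percent.

## 5 EXAMPLES

**Two equations.** Let $n=m=2$, $b=1$, and

$$K=\begin{pmatrix}2&-4\\-4&18\end{pmatrix},\qquad K'=\begin{pmatrix}18&-4\\-4&2\end{pmatrix}.$$

Both matrices have eigenvalues $10\pm\sqrt{80}\in(1,19)$. We find $v(K,\mathbf 1)=\frac1{18}(-7,9)$ and $v(K',\mathbf 1)=\frac1{18}(9,-7)$. Their average is $\frac1{18}\mathbf 1$, so $19I$ is expanding. Either kernel alone gives convergence, but fast alternation between them makes the residual grow.

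**The extremal families.** The negative results of Section 4 use the following matrices.

**Lemma 5.1.**

1. For $\kappa'>3+2\sqrt2$, there is an $m$ such that $\kappa'I_m$ is expanding whenever $b/n$ is small enough.
2. For $\kappa>1$, there is a $Q$ with all $Q_{ii}<\kappa$ that is expanding whenever $b/n$ is small enough.
3. For all $1\le b<n$, there is an expanding $Q$ with all $Q_{ii}<15000\,n/(n-b)$.

## 6 CONCLUSION

Smoothness, interpolation and a well-conditioned kernel suffice for SGD with prescribed step-sizes. For uncapped SPS with small minibatches, they suffice exactly up to kernel condition number $3+2\sqrt2$. On the least squares class of GSL, a minibatch may omit only a fraction of order $1/\kappa$ of the data.

These are worst-case statements. We do not estimate $c_0$ or the smoothness constant in Theorem 4.2, and we do not know whether standard network architectures produce the same instability.

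# Supplementary Material

Section A proves the positive results. Section B proves the realization theorem. Section C treats large steps and the examples, and then assembles the negative results.

## A Proofs of the Convergence Results

### A.1 Proof of Lemma 3.1

Assume $\|r\|=1$.

**1.** We have $s=pDr$ with $D=\operatorname{diag}(d_i)$, where for $r_i\ne0$

$$d_i=\mathbb E\Big[\frac{\|r_B\|^2}{\langle r_B,Kr_B\rangle}\,\Big|\,i\in B\Big]\in[1/\kappa,1]. \tag{4}$$

Put $d_i=1$ if $r_i=0$, and let $t=\|Dr\|$. The inequality $(1-d_i)(\kappa d_i-1)\ge0$ gives $(\kappa+1)\langle r,Dr\rangle\ge1+\kappa t^2$. Since $\|K-\frac{\kappa+1}2I\|\le\frac{\kappa-1}2$,

$$\langle Kr,Dr\rangle\ge\frac{\kappa+1}2\langle r,Dr\rangle-\frac{\kappa-1}2t\ge\frac{1+\kappa t^2-(\kappa-1)t}2\ge\frac{6\kappa-\kappa^2-1}{8\kappa}. \tag{5}$$

The last step is an equality at $t=(\kappa-1)/(2\kappa)$.

**2.** Here (5) gives $\Delta\ge0$. Suppose $\Delta=0$. Then $d_i\in\{1/\kappa,1\}$ whenever $r_i\neq0$. By (4), every nonzero $r_B$ has Rayleigh quotient $1$ or $\kappa$, so it is an eigenvector of $K$. Hence $\langle Kr,s_B\rangle=\|r_B\|^2$ for all $B$, and $\Delta=p$, a contradiction. So $\Delta$ is positive on a compact set of pairs $(K,r)$, and has a positive minimum.

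**3.** Let $y=K^{1/2}r$ and $y^B=K^{1/2}r_B$. Write $y=y^B/p+(y-y^B/p)$ and use $\|y^B\|\ge\|r_B\|$ to get

$$\langle Kr,s_B\rangle\ge\frac{\|r_B\|^2}p-\|r_B\|\,\|y-y^B/p\| .$$

The variance formula for sampling without replacement gives

$$\mathbb E\|y-y^B/p\|^2\le\frac{n-b}{p(n-1)}\sum_iK_{ii}r_i^2\le\frac{\kappa(n-b)}{p(n-1)}.$$

Since $\mathbb E\|r_B\|^2=p$, the Cauchy–Schwarz inequality yields $\Delta\ge\theta\ge\theta p$. ∎

### A.2 Proof of Theorem 4.1

Let $r=F(x^k)$ and $K=K(x^k)$. The step (3) has squared length $\omega^2\langle s_B,Ks_B\rangle\le\omega^2\|r_B\|^2$. Since $\nabla f=DF^\top r/n$ and $L\omega\le\theta/n$,

$$\mathbb E[f(x^{k+1})\mid x^k]\le f(x^k)-\frac\omega n\Delta(K,r)+\frac{L\omega^2}2p\|r\|^2\le(1-\omega\theta p)f(x^k).$$

Iterating proves the bound. It also gives $\sum_k\mathbb Ef(x^k)<\infty$, so $f(x^k)\to0$ almost surely. ∎

## B Proof of Theorem 4.2

We first design a kernel that depends on the residual and on a hidden clock, such that the mean dynamics expand from every state. We then embed this state space in Euclidean space and build $F$ around it.

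Write $\mathcal K=\{K:I\prec K\prec Q\}$ and $\mathbb T=\mathbb R/\mathbb Z$. In this section "smooth" means $C^\infty$.

### B.1 Steering the Residual

**Lemma B.1.** For orthogonal unit vectors $r,\xi\in\mathbb R^m$, some $K\in\mathcal K$ has $\langle\xi,v(K,r)\rangle>0$.

*Proof.* The velocity $v$ is unchanged when $K$ is scaled, and the open set $\mathcal K$ contains a multiple of $I$. It therefore suffices to find $K$ arbitrarily close to $I$.

Let $b=1$. Orthogonality implies that $\xi_ir_j\ne0$ for some $i\ne j$. If $K_{ij}=K_{ji}$ are the only nonzero off-diagonal entries, then

$$\langle\xi,v\rangle=-\frac{K_{ij}}n\Big(\frac{\xi_ir_j}{K_{jj}}+\frac{\xi_jr_i}{K_{ii}}\Big).$$

Choose the diagonal so that the bracket is nonzero, and then choose the sign of $K_{ij}$.

Let $b\ge2$, and take $K=I+\tau(\xi r^\top+r\xi^\top)$. Then $s_B=r_B/(1+2\tau\langle\xi,r_B\rangle)$, so

$$\langle\xi,v\rangle=-\tau\big(p-2\,\mathbb E\langle\xi,r_B\rangle^2\big)+O(\tau^2).$$

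The numbers $y_i=\xi_ir_i$ satisfy $\sum y_i=0$ and $\sum|y_i|\le1$, hence $\sum y_i^2\le\frac12$. With $p_2=\frac{b(b-1)}{n(n-1)}$, we have $\mathbb E\langle\xi,r_B\rangle^2=(p-p_2)\sum y_i^2$. The bracket is thus at least $p_2>0$, and a small $\tau<0$ works. ∎

**Lemma B.2.** Let $V(r)=\log\|r\|+A\langle u,r\rangle/\|r\|$. If $A$ is large enough, then for every unit vector $r$ some $K\in\mathcal K$ has $\langle\nabla V(r),v(K,r)\rangle>0$.

*Proof.* For unit vectors $r,\xi$, let $S(r,\xi)=\sup_{K\in\mathcal K}\langle\xi,v(K,r)\rangle$. This equals the maximum over the compact set $I\preceq K\preceq Q$, so $S$ is continuous. By Lemma B.1, Definition 3.2 and oddness of $v$, it is positive on the compact set

$$\mathcal C=\{(r,\xi):\xi\perp r\}\cup\{(r,\xi):r=\pm u,\ \langle\xi,r\rangle\ge0\}.$$

For unit $r$ we have $\nabla V(r)=r+A(u-\langle u,r\rangle r)$. Consider any limit $(r,\xi)$ of pairs $(r_j,\nabla V(r_j)/\|\nabla V(r_j)\|)$ with $A_j\to\infty$. Always $\langle\xi,r\rangle\ge0$, and $\xi\perp r$ if $r\ne\pm u$. So all such limits lie in $\mathcal C$, and compactness proves the claim. ∎

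### B.2 A Hidden Clock

The matrix in Lemma B.2 need not depend continuously on $r$. We instead cycle rapidly through finitely many choices. Let $N=(\mathbb R^m\setminus\{0\})\times\mathbb T$.

**Lemma B.3.** There are $a_0>0$ and smooth maps $\widehat K:N\to\mathcal K$, $\beta:N\to\mathbb R^m$ and $W:N\to\mathbb R$ such that, at every $(r,t)\in N$,

$$\langle\nabla_rW,v(\widehat K,r)\rangle+\partial_tW\,\langle\beta,s(\widehat K,r)\rangle\ge a_0. \tag{6}$$

Moreover, $\widehat K$, $\|r\|\beta$ and $W-\log\|r\|$ are invariant under positive scaling of $r$.

*Proof.* We define everything for $\|r\|=1$ and extend by scaling, which preserves (6).

By Lemma B.2 and compactness, there are $K^{(1)},\dots,K^{(J)}\in\mathcal K$ and a smooth partition of unity $\lambda_1,\dots,\lambda_J$ on the sphere with

$$\sum_j\lambda_j(r)\langle\nabla V(r),v(K^{(j)},r)\rangle>0 .$$

Split $\mathbb T$, starting at $0$, into consecutive arcs $I_j(r)$ of lengths $\lambda_j(r)$. For a smooth probability density $\varrho$ on $\mathbb T$ supported in $[-\eta,\eta]$, put

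$$\widehat K(r,t)=\sum_jK^{(j)}\int_{I_j(r)}\varrho(t-t')\,dt' .$$

This map is smooth, and takes values in the convex hull of the $K^{(j)}$, a compact subset of $\mathcal K$. Outside a set of $t$ of measure at most $2J\eta$, it equals $K^{(j)}$ on $I_j(r)$. So for small $\eta$, the continuous function $\phi=\langle\nabla V,v(\widehat K,r)\rangle$ has positive mean in $t$ for every $r$.

Choose a smooth $\tilde\phi\le\phi$ whose mean $\bar\phi(r)=\int_{\mathbb T}\tilde\phi\,dt$ is at least some $2a_0>0$. Then $\psi(r,t)=\int_0^t(\bar\phi-\tilde\phi)\,dt'$ is smooth and periodic. Let $\sigma>0$ be a smooth approximation of the positive continuous function $\langle r,s(\widehat K,r)\rangle$. Set

$$W=V+\psi/M,\qquad\beta=Mr/\sigma .$$

The left side of (6) equals

$$\phi+\frac1M\langle\nabla_r\psi,v\rangle+(\bar\phi-\tilde\phi)\frac{\langle r,s\rangle}\sigma .$$

As $M\to\infty$ and the approximation improves, this tends uniformly to $\phi-\tilde\phi+\bar\phi\ge2a_0$. ∎

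### B.3 Embedding the State Space

Give $N$ the Riemannian metric

$$g(\dot r,\dot t)=\langle\dot r,\widehat K^{-1}\dot r\rangle+\|r\|^2\big(\dot t+\langle\beta,\widehat K^{-1}\dot r\rangle\big)^2 .$$

The second bracket vanishes on the vector $X_i=(\widehat Ke_i,-\beta_i)$. Hence $X_i$ is the $g$-gradient of the coordinate $r_i$, and $\langle X_i,X_j\rangle_g=\widehat K_{ij}$. Inequality (6) becomes

$$-\sum_is_i(\widehat K,r)\,dW(X_i)\ge a_0. \tag{7}$$

Choose $\eta>0$ with $\widehat K^{-1}-Q^{-1}\succeq2\eta^2I$ on $N$. Then

$$g'=\|r\|^{-2}\Big(g-\langle\dot r,Q^{-1}\dot r\rangle-\eta^2\frac{\langle r,\dot r\rangle^2}{\|r\|^2}\Big)$$

is positive definite and invariant under $r\mapsto2r$. It defines a metric on the compact manifold $N/(r\sim2r)$.

We use the following result (Nash, 1956, Theorem 2).

> Every compact smooth Riemannian manifold has a smooth isometric embedding into an arbitrarily small ball of $\mathbb R^D$, where $D$ depends only on the dimension of the manifold.

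With $\rho=\eta/\sqrt D$, the map $y\mapsto(\rho\cos(y_j/\rho),\rho\sin(y_j/\rho))_{j\le D}$ embeds a small ball isometrically into the sphere of radius $\eta$ in $\mathbb R^{2D}$. Composing gives an isometric embedding $Z$ of our compact manifold with $\|Z\|=\eta$. Define

$$G(r,t)=\big(Q^{-1/2}r,\ \|r\|Z(r,t)\big)\in\mathbb R^{d'},\qquad d'=m+2D .$$

Since $\langle Z,dZ\rangle=0$, the pullback of the Euclidean metric by $G$ is exactly $g$. The map $G$ is injective and satisfies $G(2r,t)=2G(r,t)$. Its image $\Sigma$ is therefore a smooth submanifold of $\mathbb R^{d'}\setminus\{0\}$ that is compact modulo doubling. We identify $N$ with $\Sigma$.

Let $h(w)$ be the distance from $w$ to $\Sigma$, and $\pi(w)$ the nearest point, both in the conformal metric $\|dw\|^2/\|w\|^2$. Doubling is an isometry of this metric. By the tubular neighborhood theorem, $\pi$ and $h^2$ are smooth near $U=\{h\le h_*\}$ for some $h_*\in(0,1)$. Also $\pi(2w)=2\pi(w)$ and $h(2w)=h(w)$.

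Extend $r$, $\widehat K$ and $W$ to $U$ by composing with $\pi$. From now on all derivatives are Euclidean. A conformal change of metric preserves orthogonality, which gives two facts.

- On $\Sigma$, $D\pi$ is the orthogonal projector $P$ onto the tangent space. Thus $\nabla r_i=X_i$ there.
- The map $\pi$ is constant along normal geodesics, which follow $\nabla h$. Thus on $U$,

$$Dr\,\nabla(h^2)=0,\qquad\|\nabla(h^2)\|^2=4h^2/\|w\|^2. \tag{8}$$

Below, $C$ and the constants in $O(\cdot)$ depend only on the objects built so far. They are finite because $U$ is compact modulo doubling.

### B.4 The Map $F$

Let $J_0=[\,Q^{1/2}\ \ 0\,]$, and define

$$H^0(w)=J_0w,\qquad H^1(w)=\big(1+h(w)^2\big)\,r(w).$$

Both maps equal $r$ on $\Sigma$, so $\|H^1-H^0\|\le Ch\|w\|$ on $U$. On $\Sigma$ we have

$$DH^1=J_0P,\qquad J_0PJ_0^\top=\widehat K,\qquad J_0J_0^\top=Q .$$

Fix a small $h_1<h_*$. Choose a smooth $\chi_1:[0,\infty)\to[0,1]$ that equals $1$ on some interval $[0,h_0]$ with $h_0>0$, vanishes on $[h_1,\infty)$, and satisfies $|h\chi_1'(h)|\le h_1$. A slowly varying function of $\log h$ does this. Let $\chi_2:[0,\infty)\to[0,1]$ be a fixed smooth function equal to $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Put

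$$\chi(w)=\chi_1(h(w))\chi_2(\|w\|),\qquad H=H^0+\chi\,(H^1-H^0),$$

with $H=H^0$ outside $U$. Finally, for $x=(w,z)\in\mathbb R^{d'}\times\mathbb R^{n-m}$, let

$$F(x)=(H(w),z).$$

**Proof of property 1.** The map $H$ is smooth, $H(0)=0$, and $H(2w)=2H(w)$ for $\|w\|\ge2$. So the Hessian of each $H_i^2/2$ is invariant under doubling on $\|w\|>2$, and is bounded.

Where $h\ge h_1$, the kernel of $H$ is $Q$. Where $h<h_1$, we have $\|\nabla\chi\|\,\|H^1-H^0\|=O(h_1)$. With $P$ evaluated at $\pi(w)$, this gives

$$DH=J_0\big(P+(1-\chi)(I-P)\big)+O(h_1). \tag{9}$$

Therefore

$$DH\,DH^\top=\widehat K+(1-\chi)^2(Q-\widehat K)+O(h_1).$$

The main term lies between $\widehat K$ and $Q$, and $\widehat K-I$ is uniformly positive definite. Property 1 follows for small $h_1$.

**Proof of property 3.** Let $Q=\kappa'I$. On $\Sigma$ we have $\|w\|^2=(1/\kappa'+\eta^2)\|r\|^2$. Differentiating along each $X_i$ gives $J_0Pw=(1/\kappa'+\eta^2)\widehat Kr$ there. So by (9), where $h<h_1$,

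$$\langle H,DH\,w\rangle=(1-\chi)\|r\|^2+\chi\Big(\frac1{\kappa'}+\eta^2\Big)\langle r,\widehat Kr\rangle+O(h_1\|r\|^2)\ge\frac{\|H\|^2}{\kappa'+\varepsilon}$$

for small $h_1$. Elsewhere $\langle H,DH\,w\rangle=\|H\|^2$. Since $n\langle\nabla f(x),x\rangle=\langle H,DH\,w\rangle+\|z\|^2$, property 3 follows.

### B.5 Proof of Property 2

Consider one step from a point of

$$\Omega=\{(w,z):h(w)\le h_0,\ \|w\|\ge2,\ \|z\|\le h_1\}.$$

On this set $H=H^1$ and $DH=DH^1$. By (3), for some factor $\mu\in(0,1]$,

$$w^+=w-\omega\,(DH^1)^\top y,\qquad y=\mu\,(H^1)_B,\qquad z^+=z-\omega\mu\,z_B .$$

For small $\omega$, the norm $\|z\|$ does not increase. Also $\|y\|\le C\|w\|$, so the segment from $w$ to $w^+$ stays in $U$.

**No minibatch leaves the tube.** We have $\langle r,y\rangle=\|y\|^2/(\mu(1+h^2))\ge\|y\|^2/2$. By (8), $DH^1\nabla(h^2)=4h^2r/\|w\|^2$. The Hessian of $h^2$ is $O(\|w\|^{-2})$, so Taylor's formula gives

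$$h(w^+)^2\le h(w)^2-\omega\big(2h(w)^2-C\omega\big)\frac{\|y\|^2}{\|w\|^2}.$$

Take $\omega$ small in terms of $h_0$. If $h(w)^2\ge h_0^2/2$, then $h$ does not increase. Otherwise $h^2$ increases by $O(\omega^2)$, which is at most $h_0^2/2$. In both cases $h(w^+)\le h_0$. So the iterates can leave $\Omega$ only by reaching $\|w\|<2$.

**The function $W$ drifts upward.** Regard $-\langle\nabla W,(DH^1)^\top\mathbb Ey\rangle$ as a function of $(w,z)$ near $\Sigma\times\{0\}$, computed for the map $(H^1(w),z)$. It is continuous and invariant under doubling. By (7) it is at least $a_0$ on $\Sigma\times\{0\}$. If $h_1$ was chosen small enough, it is therefore at least $a_0/2$ on $\Omega$.

On $U$ we have

$$\big|W-\log\|w\|\big|\le C,\qquad\|\nabla W\|\le C/\|w\|,\qquad\|\nabla^2W\|\le C/\|w\|^2 .$$

So the increment $\xi=W(w^+)-W(w)$ satisfies $|\xi|=O(\omega)$ and $\mathbb E\xi\ge a_0\omega/2-O(\omega^2)$. Hence there is $\omega_0>0$ such that, for all $\omega\le\omega_0$,

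$$\mathbb E\,e^{-\xi}\le1-a_0\omega/2+O(\omega^2)\le e^{-a_0\omega/4}.$$

**Conclusion.** Start in $\Omega$, and let $T$ be the first $k$ with $\|w^k\|<2$. The process $\exp(a_0\omega k/4-W(w^k))$, stopped at $T$, is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\delta$ it never exceeds $1/\delta$ times its initial value. On this event,

$$\|w^k\|\ge e^{-2C}\delta\,\|w^0\|\,e^{a_0\omega k/4}\qquad\text{for all }k\le T .$$

If $\|w^0\|$ is large enough, independently of $\omega$, this forces $T=\infty$. On $\Omega$ we have $f\ge\|w\|^2/C$. After increasing the lower bound on $\|w^0\|$, we obtain $f(x^k)\ge e^{a_0\omega k/2}$ for all $k$. These starting points contain an open set. Take $a=a_0/4$ and $c_0=1/(2\omega_0)$. ∎

## C Proofs of the Negative Results

### C.1 Large Steps

**Lemma C.1.** For every $\kappa>1$ and $\omega_0>0$ there is an $L$ with the following property. For each $\omega\ge\omega_0$, there are an $L$-smooth problem in $\mathcal S(1,\kappa)$ and a starting point from which $f(x^k)\to\infty$ whenever $1/(2c)$ is close enough to $\omega$.

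*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $t_k=(1+\omega)^k$ for $k\ge0$, and $\rho=\omega_0/(4+2\omega_0)$. The discs $|x-t_k|\le\rho t_k$ are disjoint and avoid $0$.

Fix $\eta\in(0,1)$ with $\frac{1+\eta}{1-\eta}\le\sqrt\kappa$. Choose a smooth function $\alpha$ that equals $\pi$ on some interval $[0,\rho']$ with $\rho'>0$, vanishes on $[\rho,\infty)$, and satisfies $|t\alpha'(t)|\le\eta$. Define

$$T(x)=t_k+e^{i\alpha(|x-t_k|/t_k)}(x-t_k)$$

on the $k$th disc, and $T(x)=x$ elsewhere. Then $DT$ is within $\eta$ of a rotation. So $F=\operatorname{Re}T/(1-\eta)$ satisfies $F(0)=0$ and $1\le\|\nabla F\|^2\le\kappa$. On the $k$th disc, $|F|=O(t_k)$ and $\|\nabla^2F\|=O(1/t_k)$. Hence $F^2/2$ is $L$-smooth with $L$ independent of $\omega$.

Let $\omega'=1/(2c)$, and let $x=t_k(1+e)$ with $e\in[-\rho',\rho']$. There $T(x)=2t_k-x$, and the next iterate is

$$x+\omega'(2t_k-x)=t_{k+1}(1+e^+),\qquad e^+=\frac{\omega'-\omega+(1-\omega')e}{1+\omega}.$$

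Since $|1-\omega|<1+\omega$, we have $|e^+|\le\rho'$ for all $\omega'$ near $\omega$. Starting from $x^0=1$ gives $F(x^k)\ge t_k/2\to\infty$. ∎

### C.2 Proof of Lemma 5.1

Given that $B$ contains an index $i\in[m]$, it contains another index of $[m]$ with probability at most $mp$. So for $K\succeq I$ and $r=u$, the weights in (4) satisfy $|d_i-1/K_{ii}|\le mp$. For fixed $m$ and $K$ it follows that

$$\langle Ku,\operatorname{diag}(K)^{-1}u\rangle<0\quad\Longrightarrow\quad\Delta(K,u)<0\ \text{ for all small enough }p. \tag{10}$$

Taking $p\le1/m$ also ensures $m\le n$.

**1.** Split $[m]$ into sets $P_1,P_2$ of sizes $\alpha m$ and $(1-\alpha)m$. Let $D$ be diagonal, with entries $1$ on $P_1$ and $1/\kappa'$ on $P_2$. The number $t=\|Du\|$ depends only on $\alpha$, and ranges over $(1/\kappa',1)$. Since $\kappa'>3$, this range contains $(\kappa'-1)/(2\kappa')$. So we can fix a rational $\alpha\in(0,1)$ with

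$$1+\kappa't^2-(\kappa'-1)t<0 .$$

The plane $E=\operatorname{span}(\mathbf 1_{P_1},\mathbf 1_{P_2})$ contains $u$ and $Du$. Both $E$ and $E^\perp$ are invariant under $D$. Let $R$ be the reflection of $E$ that exchanges $u$ and $Du/t$, and define

$$K=\tfrac{\kappa'+1}2I-\tfrac{\kappa'-1}2R\ \text{ on }E,\qquad K=D^{-1}\ \text{ on }E^\perp .$$

Then $I\preceq K\preceq\kappa'I$, and the first two inequalities of (5) are equalities for this $K$ and $D$. Thus $\langle Ku,Du\rangle$ is a negative constant independent of $m$.

The symmetric matrix $K-D^{-1}$ vanishes on $E^\perp$ and has norm at most $\kappa'$. The projection of each $e_i$ onto $E$ has squared norm $O(1/m)$. Hence $\operatorname{diag}(K)^{-1}=D+O(1/m)$, and (10) applies once $m$ is large.

For a permutation matrix $\Pi$ we have $v(\Pi K\Pi^\top,u)=\Pi v(K,u)$. The average over all $\Pi$ is $-\Delta(K,u)\,u$, a positive multiple of $u$.

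**A reduction for parts 2 and 3.** Let $m=2\ell$, and split $[m]$ into halves $P_1,P_2$. A prime on a vector or matrix will denote exchanging the halves. If $K$ is invariant under permutations within each half, then $v(K,u)$ is constant on each half, and

$$\tfrac12\big(v(K,u)+v(K',u)\big)=-\Delta(K,u)\,u .$$

So it suffices to find such a $K$ with $\Delta(K,u)<0$ and $I\preceq K,K'\preceq Q$.

**2.** Let $\tau=(\kappa-1)/4$ and $y=\mathbf 1_{P_1}-(1-\eta)\mathbf 1_{P_2}$, with $\eta\in(0,1)$. Set

$$K=I+\tau\operatorname{diag}(\mathbf 1_{P_1})+\tau yy^\top,\qquad Q=(1+\tau)I+\tau(yy^\top+y'y'^\top).$$

Then $K,K'\preceq Q$ and $Q_{ii}\le1+3\tau<\kappa$. Direct computation gives

$$\langle K\mathbf 1,\operatorname{diag}(K)^{-1}\mathbf 1\rangle\le2\ell+\tau\eta\ell^2\Big(\frac1{1+2\tau}-\frac{1-\eta}{1+\tau(1-\eta)^2}\Big).$$

The bracket is negative for small $\eta$. The right side is then negative for large $\ell$, and (10) applies.

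**3.** Let $q=1-p$ and $\ell=\lceil1/(4q)\rceil$. Then $m=2\ell\le2\lceil n/4\rceil\le n$. Put

$$\sigma=\tfrac{69}{70},\qquad\tau=4900(m-1),\qquad y=\mathbf 1_{P_1}-(1-\sigma/\ell)\mathbf 1_{P_2},$$

$$K=I+\tau yy^\top,\qquad Q=2I+\tau(yy^\top+y'y'^\top).$$

Since $m-1<\frac1{2q}+1\le\frac3{2q}$, we have $Q_{ii}\le2+2\tau<15000/q$. Also $\langle y,\mathbf 1\rangle=\sigma$.

Suppose $B$ misses $i$ indices of $P_1$ and $j$ indices of $P_2$. Let $k=m-i-j$ and

$$\sigma_B=\langle y,\mathbf 1_B\rangle=j-i+\sigma(1-j/\ell).$$

Then $\Delta(K,\mathbf 1)=\mathbb EY$, where

$$Y=k\,\frac{k+\tau\sigma\sigma_B}{k+\tau\sigma_B^2}\quad\text{if }k\ge1,\qquad Y=0\quad\text{if }k=0 .$$

If $j<i$ then $\sigma_B<0$, and if $j>i$ then $\sigma_B>\sigma$. In both cases $Y\le k$. If $j=i$ and $k\ge1$, then $\sigma_B=\sigma k/m$, so $Y\le k\sigma/\sigma_B=m$. Thus $Y\le m$ always.

On the event $\mathcal E=\{i=1,\ j=0\}$ we have $k=m-1$ and $\sigma_B=-\frac1{70}$. There $Y=-34(m-1)\le-17m$.

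It remains to bound $\mathbb P[\mathcal E]$. If $\ell=1$, then $q\ge\frac14$, so $\mathbb P[\mathcal E]\ge pq\ge p/4$, while $\mathbb P[k\ge1]\le2p$. If $\ell\ge2$, then $q<\frac14$. Given that one index is missed, any other is missed with probability at most $q$. Hence

$$\mathbb P[\mathcal E]\ge\ell q\big(1-(m-1)q\big)\ge\tfrac14\big(\tfrac12-q\big)\ge\tfrac1{16}.$$

In both cases $\mathbb P[\mathcal E]\ge\mathbb P[k\ge1]/16$. Therefore $\mathbb EY\le m\,\mathbb P[k\ge1]-17m\,\mathbb P[\mathcal E]<0$. ∎

### C.3 Proof of Theorems 4.3 and 4.5

The positive parts follow from Theorem 4.1.

For the negative parts, take $Q$ from Lemma 5.1. For Theorem 4.3 use its part 1, with $3+2\sqrt2<\kappa'<\kappa$. For parts 2 and 3 of Theorem 4.5 use its parts 3 and 2, respectively. Theorem 4.2 with small $\varepsilon$ gives one problem in the required class on which SPS diverges, with probability at least $1-\delta$, for all $c\ge c_0$. Its property 3 gives the quasar-convexity in Theorem 4.3.

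For $c<c_0$, apply Lemma C.1 with $\omega_0=1/(2c_0)$. Add $n-1$ residuals $F_i=z_i$ in new variables, started at $0$. The resulting problem lies in $\mathcal S(n,\kappa)\subset\mathcal R(n,\kappa)$. By (3), a minibatch containing the first index performs the step of Lemma C.1, and any other minibatch does nothing. So $f(x^k)\to\infty$ almost surely. The smoothness constants of all these problems are bounded independently of $c$ and $\delta$. ∎

### C.4 Proof of Corollary 4.4

With $b=1$, Lemma 5.1 and Theorem 4.2 give one problem and one starting point that handle all $\omega\le\omega_0$. By compactness, finitely many problems from Lemma C.1 handle $\omega\in[\omega_0,2]$. The residual $F(z)=z$, started at $z=1$, handles $\omega>2$.

Combine these problems in disjoint sets of variables. The kernel is block diagonal, so the combined problem lies in $\mathcal S(n,\kappa)$. Since $b=1$, each block performs its own SPS iteration at the times when one of its indices is drawn. Almost surely this happens infinitely often, and the indices drawn within a block are independent and uniform. For every $c$, the loss of some block therefore tends to infinity with probability at least $1-\delta$. ∎
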